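# Undecidability of Halting for Cruise-Controlled Automated Vehicles on Periodic Roads

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decentralized cruise controllers of Karafyllis, Theodosis and Papageorgiou keep vehicles safely inside individual curved corridors for all time, but they allow vehicles to come asymptotically to a halt. We ask whether an algorithm can predict this outcome. Take their cubic inter-vehicle potential, any positive gains, and any smooth even boundary potential with a nondegenerate minimum at the centre. We show that five identical vehicles with a common speed set-point can then simulate any given two-counter machine. The road is periodic and consists of three narrow corridors of constant width, with arbitrarily small slope and curvature. If the machine stops, two vehicles halt; otherwise all speeds remain close to the set-point forever. The simulation tolerates errors of a fixed size in the initial state, while one parameter of the road is tuned exactly. Hence, for computable controller data, halting and boundedness of the Lyapunov-like function are undecidable on one fixed road.

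## 1. Introduction

Energy-like Lyapunov functions have led to decentralized cruise controllers with global safety guarantees for lane-free traffic (see [8], [9] and the survey [11]). In [10], this design was extended to vehicles that follow individual curved corridors. The extension rests on a criterion for forward completeness that lets the Lyapunov-like function $H$ grow along solutions. On straight corridors with a common set-point, $H$ is bounded and all speeds converge to the set-point. On curved corridors some speeds may tend to zero, and [10] leaves criteria for this event to future work.

We ask a question that precedes the search for such criteria: *how much can these vehicles compute, if the controller is given and only the shape of the road may be chosen?*

Undecidability is known for many classes of dynamical systems. In [3], [6], [7], [16], the map, vector field or potential is built from the machine to be simulated. In the billiard-type systems of [13], [14], the geometry is designed, but the data are stored in the digits of a coordinate, so there is no uniform tolerance in the initial state. In [2], [5], the number of particles grows with the size of the computation. In our setting the force law is prescribed, the number of vehicles is fixed, and one tolerance has to serve for all inputs. We know of no earlier result of this kind for cruise controllers.

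We make two contributions, both under the assumptions on the potentials listed in Section 2.

First, on a small range of longitudinal offsets, gentle bends of two corridors can approximate every continuous, order-preserving rule for displacing two vehicles (Theorem 1). This includes attraction and joint forward motion, although the potential is repulsive and symmetric.

Second, five vehicles in three narrow periodic corridors can simulate any two-counter machine (Theorem 2). The counters are stored in the gaps between vehicles, so the construction uses the non-compactness emphasized in [10]. It follows that no algorithmic criterion for halting exists, even for a single computable road (Theorem 3).

Section 2 recalls the controller and states the two-vehicle result. Section 3 states the results on halting. The proofs are in Section 4, and Section 5 concludes.

**Notation.**

* $|x|$ is the Euclidean norm, and $s_+=\max(s,0)$.
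* $C^{1,1}$ is the class of maps with locally Lipschitz derivative.
* Computability of real numbers and functions is meant in the sense of [15].

## 2. Prescribing the Interaction of Two Vehicles by the Shape of the Road

Consider $n$ identical vehicles

$$\dot x_i=v_i\cos\theta_i,\qquad \dot y_i=v_i\sin\theta_i,\qquad \dot\theta_i=u_i,\qquad \dot v_i=F_i. \tag{2.1}$$

Vehicle $i$ is assigned the corridor $|y-\gamma_i(x)|<a$, where $a\in(0,1)$. The centreline $\gamma_i$ is smooth and bounded, with $\sup|\gamma_i'|<\tan\varphi$ and bounded $\gamma_i''$. Put

$$e_i=y_i-\gamma_i(x_i),\qquad g_i=\gamma_i'(x_i),\qquad d_{i,j}=\sqrt{(x_i-x_j)^2+p(y_i-y_j)^2}.$$

The state $w$ belongs to the open set $\Omega\subset\mathbb R^{4n}$ defined by $|e_i|<a$, $0<v_i<v_{\max}$, $|\theta_i|<\varphi$ and $d_{i,j}>L$ for $j\ne i$.

The following data are arbitrary and are fixed throughout the paper:

* constants $\lambda>L>0$, $p,q,R,\mu_1,\mu_2>0$, $v^*\in(0,v_{\max})$, and $\varphi\in(0,\pi/2)$ with $\cos\varphi>\max(v^*/v_{\max},1/3)$;
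* the potential $V(d)=q(\lambda-d)_+^3/(d-L)$ of [10, (4.1)];
* a non-increasing $C^2$ function $b:\mathbb R\to(0,1]$, equal to $1$ near $0$, with $b',b''$ bounded and $s\,b(s)$ bounded above;
* an even $C^\infty$ function $U:(-1,1)\to[0,\infty)$ with $U(0)=0$, $U''(0)>0$ and $U(s)\to\infty$ as $|s|\to1$.

Define $U_a(e)=U(e/a)$, $K_i=\sqrt{v_i(v_{\max}-v_i)}$, $c_i=\cos\theta_i-\cos\varphi$ and

$$\Xi_i=\sum_{j\ne i}pV'(d_{i,j})\frac{y_i-y_j}{d_{i,j}},\qquad P_i=\sum_{j\ne i}V'(d_{i,j})\frac{x_i-x_j}{d_{i,j}}+g_i\Xi_i,\qquad f_i=v^*b(P_i).$$

For these corridors, the cruise controller (3.26), (3.27) of [10] is

$$u_i=\frac{2c_i^2v_i}{R\chi_i}\Big(-\mu_2v_i(\sin\theta_i-g_i\cos\theta_i)+\frac{R\gamma_i''(x_i)\cos^2\theta_i}{c_i}-U_a'(e_i)-\Xi_i\Big), \tag{2.2}$$

$$F_i=\frac{2K_i^4}{\varpi_i}\Big(-\mu_1(v_i\cos\theta_i-f_i)+\frac{\dot f_i+v_iu_i\sin\theta_i}{K_i^2}-P_i\Big), \tag{2.3}$$

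with the positive quantities

$$\chi_i=2c_i\cos\theta_i+\sin^2\theta_i+g_i\sin\theta_i(\cos\theta_i-2\cos\varphi),\qquad \varpi_i=v_{\max}v_i\cos\theta_i+f_iv_{\max}-2f_iv_i.$$

By [10, Theorem 2], every initial state in $\Omega$ gives a unique solution, which exists and remains in $\Omega$ for all $t\ge0$.

We use the variables

$$z_i=\frac{v_i\cos\theta_i-f_i}{K_i},\qquad \zeta_i=\sqrt{R/c_i}\,(\sin\theta_i-g_i\cos\theta_i).$$

The Lyapunov-like function of [10] is then

$$H=\sum_i\Big(\tfrac12z_i^2+\tfrac12\zeta_i^2+U_a(e_i)\Big)+\sum_{i<j}V(d_{i,j}).$$

We have $\partial z_i/\partial v_i=\varpi_i/(2K_i^3)>0$ and $\partial\zeta_i/\partial\theta_i=\sqrt R\chi_i/(2c_i^{3/2})>0$. With $J_i=v_i\sqrt{c_i/R}$, substitution of (2.2), (2.3) gives

$$\begin{aligned}\dot x_i&=f_i+K_iz_i,&\dot z_i&=-\mu_1K_i^2z_i-K_iP_i,\\ \dot e_i&=J_i\zeta_i,&\dot\zeta_i&=-\mu_2J_i^2\zeta_i-J_i\big(U_a'(e_i)+\Xi_i\big).\end{aligned} \tag{2.4}$$

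Set $\xi_i=x_i-v^*t$ and $\eta_i=(z_i,e_i,\zeta_i)$. When $P_i$ is small we have $f_i=v^*$, and $v_i,\theta_i,K_i,J_i$ are smooth functions of $(z_i,\zeta_i,g_i)$.

A vehicle is *free* when no other vehicle is within distance $\lambda$. Free motion with small $\eta$ has two properties.

**(F1)** The quantity $\frac12z^2+\frac12\zeta^2+U_a(e)$ does not increase, $z$ is monotone, and $\dot\xi=-\dot z/(\mu_1K)$. So $\eta$ and the change of $\xi$ remain $O(|\eta(0)|)$ over any distance, on straight or curved corridors.

**(F2)** On a straight corridor, $\eta=0$ is exponentially stable. Hence the map of $(\xi,\eta)$ across a straight stretch of length $\ell$ converges in $C^1$, as $\ell\to\infty$, to a smooth map $\Pi(\xi,\eta)=(\xi+\pi(\eta),0)$ with $\pi(0)=0$.

Roads will have two or three *lanes*, whose centrelines have the home positions $y=0,Y,2Y$, where $Y=\lambda/\sqrt p+4$. A *piece* is a bounded part of the road in which all centrelines are at home within distance $2\lambda$ of both ends. Vehicles of different lanes can therefore interact only while they are in the same piece.

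At a cross-section of the road, we record $(\xi_i,\eta_i)$ at the time when vehicle $i$ passes. These times may differ between vehicles. With one vehicle per lane, the records at the entrance of a piece determine the motion in it, and hence the records at its exit. This *transfer map* commutes with a common shift of all $\xi_i$.

The *reduced map* of a piece acts on $\xi$ alone: the vehicles enter with $\eta=0$, and $\Pi$ is applied at the exit. A *word* is a finite sequence of pieces, and its reduced map is the composition of their reduced maps. If straight stretches of length $\ell$ are inserted before, between and after the pieces, then (F2) gives

$$\text{transfer map}\ \longrightarrow\ (\text{reduced map})\circ\Pi\qquad\text{locally in }C^1,\ \text{as }\ell\to\infty, \tag{2.5}$$

provided that $\eta$ is small at each exit.

For two vehicles in adjacent lanes, with vehicle 1 in the lower one, we call $r=\xi_2-\xi_1$ the *offset*.

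**Theorem 1:** *Let $\kappa>0$ and $a\in(0,1)$. There exists $\rho>0$ with the following property. Let $O\subseteq(-\rho,\rho)$ be an open interval and $I\subset O$ a compact interval. Let $\Delta\in C^0(I;\mathbb R^2)$ be such that $r+\Delta_2(r)-\Delta_1(r)$ is non-decreasing and takes values in $O$. Then for every $\varepsilon>0$ there is a word with $|\gamma_i'|+|\gamma_i''|\le\kappa$ whose reduced map*

* *is the identity for $r\notin O$;*
* *is within $\varepsilon$ of $\xi+\Delta(r)$ for $r\in I$.*

*Moreover, for $r\in I$, the reduced map of each initial part of the word is within $\varepsilon$ of $\xi+t\Delta(r)$ for some $t\in[0,1]$.*

**Discussion of Theorem 1:** **(i)** After a brief repulsion, a vehicle is displaced by $-\int dz/(\mu_1K)$. The factor $K$ depends on the slope of the corridor, so a bend after the encounter changes the displacement of one vehicle only. This breaks the symmetry between action and reaction.

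**(ii)** Generating prescribed maps by composing elementary ones is a standard idea of geometric control (see [1]). The difficulty here is that weak encounters act only on very short intervals of offsets, and their leading terms cancel when they are added up.

## 3. Halting of Five Vehicles on a Periodic Road

A *two-counter machine* is a finite list of instructions acting on two non-negative integers. Each instruction has one of three forms:

* increase a specified counter and go to a specified instruction;
* if a specified counter is zero, go to one instruction, and otherwise decrease it and go to another;
* stop.

On input $m$, the machine starts at its first instruction with counters $(m,0)$. There is a machine whose set of stopping inputs is not recursive [12, Chapter 14].

**Theorem 2:** *For every $\kappa>0$ there exists $a_0>0$ such that the following holds for every $a\in(0,a_0]$ and every two-counter machine. There are three disjoint corridors of half-width $a$, whose $C^\infty$ centrelines have a common period and satisfy $|\gamma'|+|\gamma''|\le\kappa$. The first is assigned to vehicles $1,2,3$ and the other two to vehicles $4$ and $5$. There are also states $w_m\in\Omega$, $m=0,1,\dots$, and a radius $\varrho>0$ such that every solution of (2.1)–(2.3) with $|w(0)-w_m|<\varrho$ has the following properties.*

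*(a) If the machine does not stop on input $m$, then*

$$H(w(t))+|v_i(t)-v^*|+|\theta_i(t)|+|F_i(t)|+|u_i(t)|\le\kappa\qquad\text{for all }t\ge0,\ i=1,\dots,5. \tag{3.1}$$

*(b) If the machine stops on input $m$, then $x_1(t)$ and $x_4(t)$ are bounded, $v_1(t)\to0$, $v_4(t)\to0$ and $H(w(t))\to\infty$.*

*If $a$, $U$ and the constants of Section 2 are computable, then the centrelines and the sequence $(w_m)$ can be taken computable.*

**Discussion of Theorem 2:** **(i)** The vehicles are identical, the set-point is common and the widths are constant. For straight corridors, these conditions give $v_i(t)\to v^*$ from every initial state [10, Theorem 3]. Bending the corridors is the only change.

**(ii)** Vehicles $1,2,3$ serve as markers. Vehicles $4,5$ form a bound pair that shuttles between them, on average either faster or slower than $v^*$. Storing counters as distances between markers is a classical device (see [4], [12]). Correcting errors towards a lattice in an unbounded state space is the idea behind the robust simulations of [6].

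**(iii)** The radius $\varrho$ does not depend on $m$. We do not claim robustness with respect to the road, which has a very long period and one exactly tuned parameter. The condition $U''(0)>0$ is permitted in [10], but it excludes the flat boundary potential used in the simulations there.

**Theorem 3:** *Suppose that $U$ and the constants of Section 2 are computable. Then there is one computable periodic road with five vehicles, as in Theorem 2, for which the following hold for rational initial states $w(0)\in\Omega$.*

*(a) No algorithm decides whether some speed tends to zero, and no algorithm decides whether $H(w(t))$ is bounded.*

*(b) No algorithm terminates on exactly those initial states for which no speed tends to zero.*

*(c) No computable function of $w(0)$ bounds, for all halting solutions, the first time at which some speed falls below $v^*/2$.*

**Discussion of Theorem 3:** The criterion of [10] proves global existence without deciding whether $H$ is bounded, and by (a) no algorithm could decide this. By (b), every sound method that excludes halting through finite, mechanically checkable certificates misses some non-halting initial state.

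## 4. Proofs

We first construct the elementary pieces. Fix an even function $\omega\in C^\infty(\mathbb R;[0,1])$, supported in $[-1,1]$, with $\omega(0)=1$, $\omega''(0)<0$ and $\omega<1$ elsewhere. For a large integer $Z$, start from the humps

$$\gamma_1(x)=2\omega(x/Z),\qquad \gamma_2(x)=Y-2\omega(x/Z).$$

Let $D(x_1,x_2)$ be the distance $d_{1,2}$ between $(x_1,\gamma_1(x_1))$ and $(x_2,\gamma_2(x_2))$. Its minimum is $\lambda$, is attained only at $(0,0)$, and is nondegenerate.

For small $\sigma$ and small $h\ge0$, define $\bar y>0$ by $\sigma^2+p\bar y^2=(\lambda-h)^2$. Near its apex, each hump has a unique point of slope $-\sigma/(p\bar y)$. Translate the humps so that these points become $(0,2)$ and $(\sigma,2+\bar y)$. Multiply the vertical translations by a fixed cut-off that equals $1$ near $0$ and is supported in $[-Z,Z]$. Then $(0,\sigma)$ is a critical point of $D$, and by nondegeneracy

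$$D(0,\sigma)=\lambda-h,\qquad D(x_1,x_2)\ge\lambda-h+c\min\big(1,\ x_1^2+(x_2-\sigma)^2\big) \tag{4.1}$$

for a constant $c>0$.

We call this piece the *gate* of type 1 with centre $\sigma$ and depth $h$. The gate of type 2 has the additional bump $\omega(x/Z-4)$ in $\gamma_1$, and it also satisfies (4.1). Gates have a common length and depend smoothly on $(\sigma,h)$. Their slopes and curvatures are as small as we wish when $Z$ is large and $\sigma,h$ are small.

Let $\bar K(g)$ be the value of $K$ at $v=v^*\sqrt{1+g^2}$. Put $k_i(x)=\bar K(\gamma_i'(x))$, with the lanes continued straight after the gate, and define

$$M_i(x)=\frac{k_i(x)}{v^*}\int_x^\infty k_i(y)\exp\Big(-\frac{\mu_1}{v^*}\int_x^yk_i^2\Big)dy. \tag{4.2}$$

The number $\mu_1M_i(x)/k_i(x)$ is an average of $1/k_i$ over $(x,\infty)$ with a positive probability density. Also, $\bar K(g)-\bar K(0)$ is non-zero and of one sign for small $g\ne0$. So $M_1(3Z)$ differs between the two types. Since the types coincide for $x\le3Z$, we conclude:

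$$M_1(0)\text{ differs between the two types, while }M_2\text{ does not.} \tag{4.3}$$

**Lemma 1:** *There is a constant $C$ such that the following hold as $h\to0$, uniformly in $r$ and in small $\sigma$. The reduced map of a gate is the identity for $|r-\sigma|>C\sqrt h$. It is $C^{1,1}$, its derivative is the identity up to $O(h)$, and it displaces $\xi_i$ by $G_i(r,\sigma)+O(h^4)$, where*

$$G_i(r,\sigma)=-\frac1{v^*}\int\Big[M_i(x_i)\,V'(D)\,\partial_iD\Big]_{(x_1,x_2)=(x,x+r)}dx. \tag{4.4}$$

*Moreover, $G_i=O(h^3)$ and $|\partial_rG_i|+|\partial_\sigma G_i|=O(h^{5/2})$. During the passage, $\eta_i=O(h^{5/2})$ and $d_{1,2}\ge\lambda-O(h)$.*

**Proof of Lemma 1:** Compare the solution with the nominal motion $x_i^0=\xi_i+v^*t$, $\eta_i=0$, where $\xi_i$ is the entrance value. If $|r-\sigma|>C\sqrt h$, the nominal motion is free by (4.1), so it is the solution.

In general, as long as the deviation from the nominal motion is at most $h$, (4.1) shows that the forces vanish unless $|x_1^0|+|x_2^0-\sigma|=O(\sqrt h)$. It also gives $d_{1,2}\ge\lambda-O(h)$. Thus the forces are $O(h^2)$, they act for a time $O(\sqrt h)$, and $f_i=v^*$. Gronwall's inequality in (2.4) bounds the deviation by $O(h^{5/2})$. For small $h$ the assumed bound therefore persists throughout the gate.

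In this region, the gradients of $P_i$ and $\Xi_i$ with respect to $(x_1,x_2,e_1,e_2)$ are $O(h)$. On the nominal motion, $P_i$ equals $P_i^0=V'(D)\partial_iD$. Hence

$$\int|P_i-P_i^0|\,dt=O(h\cdot h^{5/2}\cdot h^{1/2})=O(h^4).$$

Also $K_i=k_i(x_i^0)+O(h^{5/2})$, and (F1) gives $\pi(\eta)=z/(\mu_1\bar K(0))+O(|\eta|^2)$. Up to $O(h^4)$, the displacement is therefore that of the linear system

$$\dot\xi_i=k_iz_i,\qquad \dot z_i=-\mu_1k_i^2z_i-k_iP_i^0.$$

Variation of constants gives (4.4).

The integrand of (4.4) is supported in an interval of length $O(\sqrt h)$. There $V'=O(h^2)$, $V''=O(h)$, and the first derivatives of $D$ in $x_1,x_2,\sigma$ are $O(\sqrt h)$. This gives the bounds on $G_i$.

Finally, the vector field is $C^{1,1}$. Its Jacobian along the solution differs by $O(h)$ from that of the free equations along the nominal motion. The variational equation of the latter preserves every variation of $\xi$ alone. This gives the assertions on the derivative. □

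Let $\rho$ be so small that gates are defined for $|\sigma|\le2\rho$. Let $A\ge0$ be smooth, with compact support in $(-\rho,\rho)$. A *sweep* of type $\nu$ and density $A$ is a word of gates of type $\nu$ and depth $h$. Its centres are rational points of the support of $A$, chosen so that the number of centres in $(-\infty,\sigma]$ differs from $h^{-2}\int_{-\infty}^\sigma A$ by at most $2$, for every $\sigma$.

Write $M_{1\nu}(r)$ and $M_{2\nu}(r)$ for $M_1(0)$ and $M_2(r)$ in the gate of type $\nu$ with $\sigma=r$, $h=0$.

**Lemma 2:** *There are smooth functions $c(r)>0$ and $B_{i\nu}(r)$, independent of $A$, such that a sweep displaces $\xi_i$ by*

$$h^2c(r)\Big((-1)^{i-1}M_{i\nu}(r)A'(r)+B_{i\nu}(r)A(r)\Big)+o(h^2). \tag{4.5}$$

*Its initial parts displace $\xi_i$ by $O(h^{3/2})$. The estimates are uniform for $|r|\le\rho$ and for $A$ bounded in $C^2$.*

**Proof of Lemma 2:** While the offset stays within $\sqrt h$ of its initial value $r$, only $O(h^{-3/2})$ gates act, each by $O(h^3)$. So the total movement is $O(h^{3/2})$, and the offset does stay in that range.

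Replacing the current offset by $r$ in $G_i$ costs $O(h^4)$ per acting gate. The displacement is therefore $\sum_jG_i(r,\sigma_j)+O(h^{5/2})$. Integration by parts against the counting function of the centres gives

$$\Big|\sum_jG_i(r,\sigma_j)-h^{-2}\int A(\sigma)G_i(r,\sigma)\,d\sigma\Big|\le2\int|\partial_\sigma G_i|\,d\sigma=O(h^3).$$

For fixed $r$, let $\tilde D(x,\sigma)$ be $D(x,x+r)$ in the gate with centre $\sigma$. By (4.1), it has the nondegenerate minimum $\lambda-h$ at $(0,r)$. So $\partial_x\tilde D$ and $\partial_\sigma\tilde D$ are local coordinates there. The functions $\partial_iD$ vanish at this point, and Hadamard's lemma gives

$$\partial_iD=\alpha_i\,\partial_x\tilde D+\beta_i\,\partial_\sigma\tilde D,$$

with coefficients smooth in $(x,\sigma,r,h)$. We have $\partial_x\tilde D=\partial_1D+\partial_2D$, and $\partial_\sigma\tilde D=-\partial_2D$ up to terms of second order. Hence $\beta_1=1$ and $\beta_2=-1$ at $(0,r)$. Integrating by parts,

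$$\int AG_i\,d\sigma=\frac1{v^*}\iint V(\tilde D)\Big(\partial_x(AM_i\alpha_i)+\partial_\sigma(AM_i\beta_i)\Big)dx\,d\sigma .$$

The weight $V(\tilde D)\ge0$ is supported within $O(\sqrt h)$ of $(0,r)$. Rescaling by $\sqrt h$ gives $\iint V(\tilde D)=v^*c(r)h^4+o(h^4)$, with $c$ smooth and positive. Evaluating the other factor at $(0,r)$ and $h=0$ yields (4.5). □

**Proof of Theorem 1:** Apply a sweep of type 1 and then one of type 2, with densities $A=(A_1,A_2)$. By Lemma 2, the displacement is $h^2\mathcal LA(r)+o(h^2)$, where

$$\mathcal LA=\mathbf M(r)A'+\mathbf B(r)A$$

has smooth $2\times2$ coefficients. By (4.3), $\mathbf M$ is invertible. Reduce $\rho$ so that the solution of $\mathcal LA^0=0$, $A^0(0)=(1,1)$, has positive components on $[-\rho,\rho]$.

By uniform approximation, we may assume that $\Delta$ is smooth on $\mathbb R$ and that $\psi(r)=r+\Delta_2(r)-\Delta_1(r)$ is an increasing diffeomorphism with $\psi(I)\subset O$. Put

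$$\psi_t(r)=(1-t)r+t\psi(r),\qquad \Theta(t,\cdot)=\Delta\circ\psi_t^{-1}.$$

Then $\xi+t\Delta(r)$, $t\in[0,1]$, is the flow of the field $\Theta(t,\xi_2-\xi_1)$. Choose a compact interval $I'\subset O$ whose interior contains $I\cup\psi(I)$.

For each $t$, solve the linear differential equation $\mathcal LA=\Theta(t,\cdot)$ with $A(0)=0$. Add a large fixed multiple of $A^0$ to make both components positive. Then multiply by a non-negative cut-off that equals $1$ near $I'$ and has compact support in $O$. This gives densities $A(t,\cdot)$, bounded in $C^2$, with $\mathcal LA=\Theta$ on $I'$.

Let $1/h$ be a large integer, and concatenate the double sweeps with densities $A(jh^2,\cdot)$, $0\le j<h^{-2}$. For offsets in $I'$, this is Euler's scheme for $\Theta$ with step $h^2$ and local error $o(h^2)$. It converges to the flow, uniformly for $r\in I$ and $t\in[0,1]$. Incomplete sweeps contribute $O(h^{3/2})$.

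All centres lie in a fixed compact subset of $O$. So, for small $h$, no gate acts when $r\notin O$. □

From now on, all gates have depth at most $h_0$, where $h_0$ may be as small as we wish. For a word of gates, $\psi$ denotes the map of offsets and $S(r)$ the displacement of the upper vehicle. By Lemma 1, both are $C^{1,1}$ and $\psi'>0$.

The next lemma gives a pair of vehicles two stable modes of travel.

**Lemma 3:** *Let $O_+,O_-\subset(-\rho,\rho)$ be disjoint open intervals. There are compact intervals $I_\pm\subset O_\pm$, interior points $r_\pm$ of $I_\pm$, and a constant $C_1$ with the following property. For all $\varepsilon,Q_0>0$, there are $Q\ge Q_0$ and a continuous family of words $\mathsf T_\tau$, $\tau\in[0,1]$, whose reduced maps are the identity outside $O_+\cup O_-$ and satisfy*

$$|\psi_\tau-r_\pm|+|\psi_\tau'|\le\varepsilon,\qquad |S_\tau'|\le C_1\qquad\text{on }I_\pm, \tag{4.6}$$

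$$S_\tau(r_+)=Q,\qquad S_0(r_-)\le-Q-1,\qquad S_1(r_-)\ge-Q+1. \tag{4.7}$$

**Proof of Lemma 3:** For each sign, choose nondegenerate compact intervals with $I_\pm\subset\operatorname{int}I_\pm'$ and $I'_\pm\subset O_\pm$. The words with subscript $\pm$ below come from Theorem 1 with $O=O_\pm$.

Take a word $\mathsf A_\pm$ with $\psi(I_\pm)\subset\operatorname{int}I_\pm$ and $1\le\pm S\le2$ on $I_\pm$. Let $r_0$ be the left endpoint of $I_\pm$, and put $I^0_\pm=[r_0,\psi(r_0)]$. The intervals $\psi^N(I^0_\pm)$ have disjoint interiors and converge to an interior point $r_\pm$ of $I_\pm$.

We use the classical bounded distortion argument. Since $\log\psi'$ is Lipschitz and the lengths of these intervals are summable, the oscillation of $\log(\psi^N)'$ on $I^0_\pm$ is bounded independently of $N$. So $(\psi^N)'$ is at most a constant times the length of $\psi^N(I_\pm^0)$, and

$$\sum_{N\ge0}\ \max_{I^0_\pm}\,(\psi^N)'<\infty. \tag{4.8}$$

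Take a word $\mathsf B_\pm$ that maps $I_\pm'$ into $I^0_\pm$ with $|S|\le1$. Consider $\mathsf B_\pm\mathsf A_\pm^N$, read from left to right. By (4.8), its offset map tends to the constant $r_\pm$ in $C^1(I'_\pm)$, and its displacement has a derivative bounded independently of $N$. This displacement is within a constant $C_0$ of $\pm\Sigma_N^\pm$, where $\pm\Sigma^\pm_N$ is the displacement of $\mathsf A_\pm^N$ at $r_0$. The increments of $\Sigma_N^\pm$ lie in $[1,2]$.

Put $C_2=4C_0+8$. Take a word $\mathsf C_-$ that approximates $\Delta\equiv(C_2,C_2)$ on $I_-$. Set the depths of all its gates to zero, and then restore them continuously, one gate after another. This gives a continuous family $\mathsf C_{-,\tau}$ whose reduced map is the identity at $\tau=0$. If the approximation is good enough and the gates are shallow enough, every member maps $I_-$ into $I_-'$, and $S\ge C_2-1$ at $\tau=1$. By Lemma 1, the derivatives are bounded uniformly in $\tau$.

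For large $N_-$, choose $N_+$ with $|\Sigma^+_{N_+}-\Sigma^-_{N_-}+C_2/2|\le2$. Then $N_+\to\infty$ as $N_-\to\infty$. Define

$$\mathsf T_\tau=\mathsf B_+\mathsf A_+^{N_+}\,\mathsf C_{-,\tau}\,\mathsf B_-\mathsf A_-^{N_-},\qquad Q=S_\tau(r_+).$$

The number $Q$ does not depend on $\tau$. For large $N_-$ we have $Q\ge Q_0$ and (4.6). Finally, $Q+S_\tau(r_-)+C_2/2$ differs from the displacement of $\mathsf C_{-,\tau}$ at $r_-$ by at most $2C_0+2$. This gives (4.7). □

The last piece is a symmetric bottleneck, as in [10, Section 4.1]. We need it to stop an open set of arriving states. The mechanism is a two-vehicle version of the arches that block a hopper [17].

**Lemma 4:** *For every $\kappa>0$, there are a two-lane piece with $|\gamma_i'|+|\gamma_i''|\le\kappa$ and a constant $a_0>0$ with the following property. For each $a\le a_0$ the corridors are disjoint, and there is $\varepsilon_0>0$ such that two vehicles entering with $|\xi_2-\xi_1|+|\eta_1|+|\eta_2|\le\varepsilon_0$ never leave the piece. Their speeds tend to $0$, and $d_{1,2}\to L$.*

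**Proof of Lemma 4:** We first show that

$$\text{if }P_i(t)\text{ is bounded, then }x_i(t)\to\infty. \tag{4.9}$$

In this case $f_i$ has a positive lower bound. By (2.4), $\frac d{dt}z_i^2\le2v_{\max}|P_i|$, so $z_i^2=O(1+t)$. Since $f_i=\dot x_i-K_iz_i\le\sqrt{v_{\max}v_i}\,(1+|z_i|)$, we get $v_i\ge c/(1+t)$ for some $c>0$. This proves (4.9).

Choose $\gamma_1=Y-\gamma_2$ so that the gap $\gamma_2-\gamma_1$ takes values in $(0,Y]$, is non-increasing for $x\le0$, and equals $L/\sqrt p-2g_0x$ near $x=0$. Here $g_0>0$ is small. For small $\delta>0$ and $a\le g_0\delta/4$, consider the open set

$$\mathcal D=\{w\in\Omega:\ x_1>-\delta,\ x_2>-\delta,\ x_1+x_2<\delta\}.$$

Since $x_1$ and $x_2$ increase, a solution could leave $\mathcal D$ only with $x_1+x_2=\delta$. At such a point

$$d_{1,2}^2\le9\delta^2+\big(L-\sqrt p\,g_0\delta/2\big)^2<L^2,$$

which is impossible. So $\mathcal D$ is forward invariant. On $\mathcal D$ we have $d_{1,2}=L+O(\delta)$ and, for small $\delta$,

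$$P_i=|V'(d_{1,2})|\big(\sqrt p\,g_0+O(\delta)\big)\ge\mu_1v^*. \tag{4.10}$$

Fix such a $\delta$, and take $a_0\le g_0\delta/4$ so small that the corridors are disjoint.

Because $U$ is even, the solution that enters with $\xi_1=\xi_2$ and $\eta=0$ is mirror symmetric. While $x_1=x_2\le-\delta$, the distance $d_{1,2}$ is bounded away from $L$. By (4.9), this solution enters $\mathcal D$ in finite time. By continuous dependence, so do all solutions with nearby entrance data.

In $\mathcal D$ the speeds are integrable, so the positions converge. By (4.9), $d_{1,2}\to L$, and then (4.10) gives $f_i\to0$. Also by (4.10),

$$\dot z_i=-K_i\big(\mu_1(\dot x_i-f_i)+P_i\big)\le0.$$

Since $\liminf v_i=0$ and $z_i\le v_i/K_i$, it follows that $(z_i)_+\to0$. Therefore $v_i\cos\varphi\le f_i+v_{\max}(z_i)_+\to0$. □

**Proof of Theorem 2:** Choose, in this order, a small bound $\kappa'\le\kappa$ for slopes and curvatures, the bottleneck of Lemma 4, the half-width $a\le a_0$, and the numbers $\rho$ and $h_0$.

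Vehicles $1,2,3$ (the *markers*) use the lowest lane. Vehicles $4$ and $5$ (the *head*) use the middle and upper lanes. We omit the forces between markers for now, and check in Step 4 that they vanish. With this omission, transfer maps are defined for all five vehicles.

*Step 1: A discrete model.* The markers occupy integer cells $n_1<n_2<n_3$, and the head occupies a cell $n_0$. The counters are $n_2-n_1-1$ and $n_3-n_2-1$. The head has a *label*, consisting of an instruction and a phase. The phase names the next marker to be met and the direction of travel, and runs cyclically through

$$(2,-),\quad(1,-),\quad(2,+),\quad(3,+).$$

A *round* has two parts.

* If the head shares its cell with a marker, there is a *meeting*, and the phase advances. At marker 1, the instruction is executed if it is "stop" or concerns the first counter. At marker 3, it is executed if it concerns the second counter. A counter is changed by moving the marker and the head together by one cell.
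* The head then moves one cell in the direction of its phase.

Initially $n_1=-m-1$, $n_0=n_2=0$ and $n_3=1$, and the label consists of the first instruction and the phase $(2,-)$. This model simulates the machine. Every marker takes part in at least one of any four consecutive meetings.

Number the labels $k=1,\dots,\bar k$, and put $\delta=\rho/(4\bar k+4)$. Take $r_\pm$ from Lemma 3 with $O_+=(\delta/2,\delta)$ and $O_-=(-\delta,-\delta/2)$. Let $r(k)=r_\pm$ according to the direction in label $k$. For a cell length $\Lambda$, the *nominal values* are

$$\xi_j=n_j\Lambda\quad(j=1,2,3),\qquad \xi_5=n_0\Lambda+4k\delta,\qquad \xi_4=\xi_5-r(k). \tag{4.11}$$

Write $r=\xi_5-\xi_4$, and $s=\xi_4-\xi_j$ for a marker $j$ near the head. At a meeting $s=4k\delta-r(k)$, so $s$ reveals the label.

Choose distinct numbers $r_k^0,r_k^1\in(-\delta/4,\delta/4)$, $k=1,\dots,\bar k$. Let $\delta_1<\delta/8$ be positive and less than a quarter of their smallest separation. Below, "near" means within $\delta_1$.

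Let $\varepsilon>0$ be small. Take $Q$ and $\mathsf T_\tau$ from Lemma 3, with $Q$ much larger than $\lambda$, $\rho$ and the lengths of a gate and of the bottleneck. Constants in $O(\varepsilon)$ will not depend on $\varepsilon$, $Q$, $m$ or the number of rounds. Step 3 will produce $\Lambda=2Q+O(\varepsilon)$.

*Step 2: The logic of a meeting.* We use operations of the form allowed in Theorem 1. Those that read $s$ act on the two lower lanes, with $O=(-\rho,\rho)$. Those that read $r$ act on the two upper lanes, with $O=(-\delta/2,\delta/2)$. Call a label *testing* if its meeting executes a zero test. Apply the following operations in order, each for all labels at once.

1. If $s$ is near $4k\delta-r(k)$, move the marker so that $s$ equals this value.
2. If $s$ is near $4k\delta-r(k)$, move vehicle 4 by $r(k)-r_k^0$. Nominally, $r$ is now $r_k^0$.
3. For testing $k$: if $r$ is near $r_k^0$, move the head by $2Q$ towards marker 2.
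4. For testing $k$: if $s$ is near $4k\delta-r_k^0$, move vehicle 4 by $r_k^0-r_k^1$. This happens exactly when marker 2 is in the adjacent cell, that is, when the tested counter is zero.
5. For testing $k$: if $r$ is near $r_k^0$ or $r_k^1$, move the head back by $2Q$.
6. If $k$ executes a counter instruction, repeat the following $N$ times, where $2Q/N<\delta_1$. If $s$ is near $4k\delta-r_k^0$, move the marker by $\pm2Q/N$; then, if $r$ is near $r_k^0$, move the head by $\pm2Q/N$. The sign is the one that the instruction requires.
7. If $r$ is near $r_k^0$ or $r_k^1$, move the head by $4(k'-k)\delta$, where $k'$ is the corresponding next label. If "stop" is executed, move it by $r_k^0-4k\delta$ instead, so that $s=0$.
8. If $|s-4k'\delta|\le\delta$ for a label $k'$, move vehicle 4 so that $s=4k'\delta-r(k')$.

Each operation is the identity near the other nominal offsets in its interval $O$ that can occur at its stage, and is interpolated linearly in between.

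All offset maps are non-decreasing. The operations that read $r$ do not change $r$. In the others, the values of $s$ for different labels stay in disjoint intervals, and the steps in operation 6 are too small to change the order.

Let $E_i$ be the difference between $\xi_i$ and its nominal value. Suppose that $|E_i-E_5|\le\delta_1/4$ for all $i$, and that $|\Lambda-2Q|\le\delta_1/4$. Then the operations take the nominal branch. Operation 1 replaces the error of the marker that is met by $E_4$, and operation 8 preserves this equality. Apart from this correction, each error changes by at most $|\Lambda-2Q|$.

By Theorem 1, we can replace the operations by words so that the reduced map of their concatenation $\mathsf L$ is within $\varepsilon$ of this ideal map on all such data. This is possible because there are finitely many operations, all continuous, and the data of the vehicles involved form a compact set up to a common shift. The word $\mathsf L$ depends on $Q$ but not on $\Lambda$.

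*Step 3: The road and its cell length.* One period of the road consists of

$$\mathsf L,\qquad \mathsf T_\tau,\qquad\text{the bottleneck},\qquad \mathsf T_\tau. \tag{4.12}$$

The bottleneck is on the two lower lanes, and $\mathsf T_\tau$ is on the two upper lanes. Straight stretches of a large integer length $\ell$ are inserted before, between and after all pieces.

Consider the head alone, with $r\in I_\pm$. For it, the reduced maps of $\mathsf L$ and of the bottleneck are the identity. Put $\tilde r=r+\pi(\eta_5)-\pi(\eta_4)$. By (2.5), the period map of $(r,\eta_4,\eta_5)$ and the increment of $\xi_5$ converge in $C^1$, uniformly in $\tau$, to

$$\big(\psi_\tau(\psi_\tau(\tilde r)),0,0\big)\qquad\text{and}\qquad \pi(\eta_5)+S_\tau(\tilde r)+S_\tau(\psi_\tau(\tilde r)).$$

Fix small closed balls about $(r_\pm,0,0)$, independent of $\varepsilon$. By (4.6), for small $\varepsilon$ and large $\ell$, the period map sends each ball to within $O(\varepsilon)$ of its centre and contracts it by a factor of at most $1/2$. The increment of $\xi_5$ has a Lipschitz constant independent of $\varepsilon$ and $Q$.

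Let $\Lambda_\pm(\tau)$ be the increments at the two fixed points. They are continuous in $\tau$, and $\Lambda_\pm(\tau)=2S_\tau(r_\pm)+O(\varepsilon)$. By (4.7), $\Lambda_++\Lambda_-$ changes sign on $[0,1]$. Fix a zero $\tau$ and put $\Lambda=\Lambda_+(\tau)$. Then

$$\Lambda_\pm=\pm\Lambda,\qquad \Lambda=2Q+O(\varepsilon),\qquad S_\tau(r_\pm)=\pm Q+O(\varepsilon). \tag{4.13}$$

Suppose that the head starts within $O(\varepsilon)$ of $(r_\pm,0,0)$. Its distance to the fixed point decreases geometrically. Therefore,

$$\text{over any number }N\text{ of periods, }\xi_5\text{ changes by }\pm N\Lambda+O(\varepsilon). \tag{4.14}$$

*Step 4: Each period performs one round.* We show by induction that, until "stop" is executed, the records at the start of each period satisfy

$$|\eta_i|\le\varepsilon\ \text{ for all }i,\qquad |E_4-E_5|\le2\varepsilon,\qquad |E_j-E_5|\le\delta_1/8\quad(j=1,2,3), \tag{4.15}$$

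relative to the corresponding state of the discrete model.

Markers more than three cells from the head are free during the period and are covered by (F1). For the other vehicles, the possible data lie in a compact set up to a common shift. So one value of $\ell$, chosen before $\tau$, makes the error in (2.5) at most $\varepsilon$ in every period. The last straight stretch then restores the first inequality in (4.15), and (4.6) restores the second.

In a round with a meeting that does not execute "stop", $\mathsf L$ performs the meeting. By (4.13), the head reaches the bottleneck at a distance of at least $Q/2$ in $\xi$ from every marker, so it passes freely. The second copy of $\mathsf T_\tau$ completes its move by one cell. The marker that was met ends with $E_j-E_5=O(\varepsilon)$. Every other error changes by $O(\varepsilon)$.

In a round without a meeting, the head is at least $Q/2$ from every marker in both $\mathsf L$ and the bottleneck. The markers are free, and the head moves as in Step 3. By (F1) and (4.14), each error changes by $O(\varepsilon)$ *in total* over any run of such rounds, however long.

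Every marker is corrected at least once in four meetings. Hence $E_j-E_5=O(\varepsilon)$ at the start of every period. For small $\varepsilon$, this gives the third inequality in (4.15) and closes the induction.

By the last assertion of Theorem 1, the records $\xi_j$ of consecutive markers differ by at least $Q$ at every cross-section. Their longitudinal speeds exceed $v^*/2$, so their distance is always at least $Q/2>\lambda$. Thus the omitted forces vanish, and by uniqueness we have described the actual solution.

Let a period start at $x=0$, and let $\ell>10Q$. Define $w_m$ by $\eta_i=0$ and by taking $x_i$ to be the initial value in (4.11) minus $3\Lambda$. Vehicles $2,\dots,5$ then start in the straight stretch before $x=0$, and vehicle 1 starts behind them. All are free until they reach $x=0$. By (F1), there is $\varrho>0$, independent of $m$, such that $|w(0)-w_m|<\varrho$ gives (4.15) at $x=0$, with $E_j-E_5=O(\varepsilon)$.

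*Step 5: The two outcomes.* Suppose that the machine does not stop. By Lemma 1 and (F1), all $|\eta_i|$ and $(\lambda-d_{i,j})_+$ are uniformly as small as we wish when $h_0,\varepsilon$ are small and $\ell$ is large. So are $H$, $\dot z_i$ and $\dot\zeta_i$. The pair $(v_i,\theta_i)$ is a smooth function of $(z_i,\zeta_i,g_i)$ that equals $(v^*,0)$ at the origin. Its time derivative $(F_i,u_i)$ is therefore $O(|\dot z_i|+|\dot\zeta_i|+\kappa')$. This proves (3.1).

Suppose that the machine stops. In that round, $\mathsf L$ leaves $\xi_4-\xi_1=O(\varepsilon)$ and $|r|<\delta/2$, where the reduced map of $\mathsf T_\tau$ is the identity. For small $\varepsilon$, Lemma 4 applies to vehicles 1 and 4. No other vehicle acts on them: markers 2 and 3 are already more than $\lambda$ beyond the bottleneck, and the upper lane is out of range. Since $H\ge V(d_{1,4})$, this proves (b).

*Step 6: Computability.* Take $\omega$, the cut-off in the gates and the bottleneck to be computable. The road is then determined by finitely many rational numbers and by $\tau$.

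The functions $\Lambda_\pm(\tau)$ are computable. They are obtained by solving Lipschitz differential equations with computable right-hand sides between transversal sections, and by iterating contractions. The function $b$ equals $1$ in these equations.

A computable function that changes sign on an interval has a computable zero [15, Chapter 0]. So $\tau$ and $\Lambda$ may be taken computable. In $w_m$, replace the initial constants $4k\delta$ and $r_-$ by close rational numbers, and halve $\varrho$. The sequence $(w_m)$ is then computable. □

**Proof of Theorem 3:** Apply Theorem 2, with $\kappa<v^*/2$ and rational $a$, to a machine whose set of stopping inputs is not recursive. From $m$ we can compute a rational state within $\varrho$ of $w_m$. An algorithm as in (a) would therefore decide whether the machine stops on $m$.

An algorithm as in (b) would enumerate the non-stopping inputs. The stopping inputs are enumerable as well, so they would form a recursive set.

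For (c), the proof of Theorem 2 shows that no speed falls below $v^*/2$ before vehicle 4 reaches the bottleneck in the stopping round. Each round takes at least the length of a period divided by $v_{\max}$, and executes at most one instruction. A computable bound on that time would thus give a computable bound on the running time of the machine on its stopping inputs. This would again make them a recursive set. □

## 5. Conclusions

For the cruise controllers of [10], with the cubic inter-vehicle potential and a smooth, even, nondegenerate boundary potential, the shape of the road can act as a program. Five identical vehicles in three narrow, gently curved periodic corridors can run any two-counter machine. For computable controller data, halting is therefore undecidable on one fixed road, although safety is guaranteed for all time.

A complete algorithmic criterion for halting must consequently restrict the roads, the controller data, the initial states or the number of vehicles. We have not determined whether fewer than five vehicles suffice, whether one corridor shared by all vehicles suffices, or whether undecidability can persist under small perturbations of the road.
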